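\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}

\title{Sharp conditions for consensus in a Cucker--Smale system\\ with leadership and unbounded distributed delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cucker--Smale model with hierarchical leadership when the delay is distributed according to a finite measure $\mu$ on $[0,\infty)$, whose support may be unbounded. The interaction potential $\psi$ is positive, continuous and non-increasing, and the past velocities are bounded. If the ultimate leader moves at constant velocity, we prove that the velocities align for all initial data if and only if $1+\int\min\{s,t\}\,\mu(ds)=o(\int_0^t\psi)$ as $t\to\infty$. Flocking holds for all data if and only if $\psi$ has a divergent tail and $\mu$ has finite mean. It is exponentially fast for all data if and only if $\mu$ also has an exponential moment. These criteria are the same for every hierarchy and in every dimension, and they contain the theorem of Pignotti and Reche Vallejo on bounded delays. For a free-will leader, we show that an integrable acceleration preserves unconditional alignment and flocking. We also find the exact thresholds when the potential, the tail of the delay and the bound on the acceleration are power laws.
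\end{abstract}

\section{Introduction}

In the model of Cucker and Smale \cite{CS1,CS2}, $N\ge2$ agents with positions $x_i(t)\in\R^d$ and velocities $v_i(t)\in\R^d$ move according to
\begin{equation}\label{CS}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j=1}^N\psi_{ij}(t)(v_j-v_i),\qquad \psi_{ij}(t)=\psi(|x_i(t)-x_j(t)|),
\end{equation}
where $\psi$ is a positive non-increasing interaction potential. We need to distinguish three kinds of consensus.

\begin{Definition}
A solution \emph{aligns} if $|v_i(t)-v_j(t)|\to0$ as $t\to\infty$, for all $i,j$. It \emph{flocks} if it aligns and $\sup_{t\ge0}|x_i(t)-x_j(t)|<\infty$ for all $i,j$. It \emph{flocks exponentially} if $|v_i(t)-v_j(t)|=O(e^{-Bt})$ for some $B>0$ and all $i,j$.
\end{Definition}

All solutions of \eqref{CS} flock exponentially when $\psi$ has a divergent tail, that is, $\int_0^\infty\psi=\infty$; see Ha and Liu \cite{HL}. For the standard potential
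\begin{equation}\label{standard}
\psi(r)=(1+r^2)^{-\beta},\qquad\beta\ge0,
\end{equation}
this means $\beta\le1/2$. Shen \cite{Shen} replaced the all-to-all coupling by the following structure.

\begin{Definition}
An \emph{HL-flock} is given by leader sets $\LL(1)=\emptyset$ and $\emptyset\ne\LL(i)\subseteq\{1,\dots,i-1\}$ for $2\le i\le N$. Agent $i$ reacts only to the agents in $\LL(i)$, and agent $1$ is the \emph{ultimate leader}. The \emph{levels} are $h_1=0$ and $h_i=1+\max_{j\in\LL(i)}h_j$, and the \emph{height} is $h=\max_ih_i$.
\end{Definition}

Shen proved flocking of HL-flocks for $\beta<1/2$, and Cucker and Dong \cite{CD} reached the same exponent in discrete time. Cotil \cite{Cotil} gave a condition on the initial data, without delay, that also applies when $\beta\ge1/2$. Pignotti and Reche Vallejo introduced a pointwise delay in \cite{PRV1}, and a delay distributed with a bounded density over an interval $[0,\tau]$ in \cite{PRV2}. The main theorem of \cite{PRV2} states that a divergent tail implies exponential flocking for all data. That paper also proves alignment for a free-will leader whose acceleration $f$ satisfies
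\begin{equation}\label{oldf}
|f(t)|=o\big((1+t)^{1-N}\big),\qquad t^{N-2}|f(t)|\in L^1(0,\infty).
\end{equation}
In discrete time and without delay, Li and Xue \cite{LX} allow summable accelerations, with unconditional convergence below an exponent that depends on the network.

Bounded delays have since been treated for all-to-all coupling \cite{CP,RC} and for general digraphs \cite{DHK,CCP1,CCP2}. In the latter case the conditions on $\psi$ depend on the depth of the graph. Less is known about unbounded delays. Haskovec and Markou \cite{HM} consider all-to-all coupling with reaction delays. They assume conditions on the moments of the delay, including an exponential moment, and small initial velocity fluctuations. Pignotti and Wang \cite{PW} prove unconditional exponential flocking with infinite memory, for symmetric all-to-all memory kernels that decay exponentially and do not depend on the positions. We are not aware of a result that determines how long the memory of a Cucker--Smale flock may be.

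We answer this question for HL-flocks. Our system is, for $t>0$,
\begin{equation}\label{system}
\begin{aligned}
\dot x_i(t)&=v_i(t),&&1\le i\le N,\\
\dot v_1(t)&=f(t),\\
\dot v_i(t)&=\sum_{j\in\LL(i)}\int_{[0,\infty)}\psi_{ij}(t-s)\,[v_j(t-s)-v_i(t)]\,\mu(ds),&&2\le i\le N,
\end{aligned}
\end{equation}
with $\psi_{ij}$ as in \eqref{CS}. Unless otherwise stated, we assume the following.
\begin{itemize}
\item $\psi:[0,\infty)\to(0,\infty)$ is continuous and non-increasing, and $\psi(0)=1$. The last condition is only a normalization, since a constant factor can be moved into $\mu$.
\item $\mu$ is a positive Borel measure on $[0,\infty)$, with total mass $\mu_0\in(0,\infty)$.
\item The initial data $x_i,v_i$ are continuous functions on $(-\infty,0]$, and the $v_i$ are bounded there.
\item $f:[0,\infty)\to\R^d$ is locally integrable.
\end{itemize}
The models of \cite{Shen}, \cite{PRV1} and \cite{PRV2} correspond to $\mu=\delta_0$, to $\mu=\delta_\tau$, and to a bounded density on $[0,\tau]$. Set
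\begin{equation}\label{defM}
\Psi(r)=\int_0^r\psi,\qquad m(t)=\mu\big((t,\infty)\big),\qquad
M(t)=1+\int_0^tm=1+\int\min\{s,t\}\,\mu(ds).
\end{equation}
Thus $M(\infty)<\infty$ exactly when $\mu$ has finite mean.

Our main result, Theorem \ref{main}, concerns $f=0$. For every HL-flock and every $d\ge1$,
\[
\begin{array}{lcl}
\text{all solutions align}&\iff& M(t)=o(\Psi(t))\text{ as }t\to\infty,\\[2pt]
\text{all solutions flock}&\iff& \Psi(\infty)=\infty\text{ and }M(\infty)<\infty,\\[2pt]
\text{all solutions flock exponentially}&\iff& \Psi(\infty)=\infty\text{ and }\int e^{bs}\mu(ds)<\infty\text{ for some }b>0.
\end{array}
\]
The theorem of \cite{PRV2} is a compactly supported case of the third line. For the potential \eqref{standard} with $\beta\le1/2$ and a tail $m(t)$ of order $t^{-\gamma}$, the threshold is $\gamma>1$ for flocking and $\gamma>2\beta$ for alignment. When $2\beta<\gamma<1$, the velocities always align, while the group may spread at the optimal rate $t^{(1-\gamma)/(1-2\beta)}$.

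For a free-will leader, the first two criteria remain sufficient for every integrable $f$, so the dependence on $N$ in \eqref{oldf} can be removed. We also treat non-integrable accelerations. For instance, for bounded delays and the potential \eqref{standard} with $\beta<1/2$, the bound $|f(t)|=O((1+t)^{-p})$ guarantees alignment if and only if $p>2\beta$.

The proof in \cite{PRV2} treats the leaders of each agent as an exponentially small perturbation. With a long memory this perturbation need not even be integrable. We keep the induction along the hierarchy from \cite{Shen,PRV1,PRV2}, and the use of the primitive $\Psi$ from \cite{HL}. We then compare the velocities with explicit monotone profiles, which are close in spirit to the probabilistic representation in \cite{Cotil}. The main step is to apply the argument of \cite{HL} only to the part of the velocity that exceeds the profile. This bounds $\Psi$ of the diameter by a multiple of $M(t)$ when $f=0$, with a constant that depends on the hierarchy only through its height.

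Section \ref{s2} contains the comparison estimates and a family of solutions that gives lower bounds. Section \ref{s3} contains the estimate for the diameter and the main theorem. Section \ref{s4} deals with the free-will leader.

\section{Preliminary properties}\label{s2}

By dominated convergence, the interaction term in \eqref{system} is continuous with respect to uniform convergence of $(x,v)$ on bounded time intervals. It grows at most linearly in $\sup|v|$. Hence Schauder's theorem and Gronwall's inequality give a global, locally absolutely continuous solution for all initial data. We do not need uniqueness: our statements apply to every solution.

Fix $\tau\ge0$ such that $\kappa:=\mu([0,\tau])>0$. Given a solution, define for $t\ge0$
\[
w_i(t)=v_i(t)-v_1(t),\qquad D(t)=\max_{i,j}\max_{-\tau\le s\le t}|x_i(s)-x_j(s)|,
\]
\[
V=\max_i\sup_{s\le0}|v_i(s)-v_1(0)|,\qquad F(t)=V+\int_0^t|f|.
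\]
Let $I_k=\{i:h_i\le k\}$. Then $I_0=\{1\}$, $I_h=\{1,\dots,N\}$, and $\LL(i)\subseteq I_{k-1}$ for $i\in I_k$, $k\ge1$. For $i\ge2$ put $n_i=\#\LL(i)$ and
\begin{gather*}
a_i(t)=\sum_{j\in\LL(i)}\int\psi_{ij}(t-s)\,\mu(ds),\\
b_i(t)=\sum_{j\in\LL(i)}\int\psi_{ij}(t-s)[v_j(t-s)-v_1(t)]\,\mu(ds).
\end{gather*}
Then $\dot w_i=-a_iw_i+b_i-f$, so that, almost everywhere,
\begin{equation}\label{basic}
\frac{d|w_i|}{dt}\le-a_i|w_i|+|b_i|+|f|.
\end{equation}

We combine the initial data and the leader's acceleration in the measure $\nu=V\delta_0+|f(r)|\,dr$ on $[0,\infty)$, and write
\[
(\nu*P)(t)=\int_{[0,t]}P(t-r)\,\nu(dr)=VP(t)+\int_0^tP(t-r)|f(r)|\,dr .
\]
By Fubini's theorem,
\begin{equation}\label{conv}
\int_0^T\nu*P\le F(T)\int_0^TP\quad\text{if }P\ge0,\qquad
(\nu*P)'=P(0)|f|+\nu*P'\quad\text{if $P$ is Lipschitz}.
\end{equation}

We now define the profiles. For a parameter $\alpha>0$ let
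\[
\rho(t)=\min\{1,m(t)/\alpha\},\qquad q(t)=e^{-\alpha t}+\alpha\int_0^te^{-\alpha(t-s)}\rho(s)\,ds,
\]
so that $q'=\alpha(\rho-q)$ and $q(0)=1$. For $t\ge0$ set $Q_0(t)=0$ and, for $k\ge1$,
\[
Q_k(t)=\min\{1,\,k\,q(t/k)\},\qquad \phi_k(t)=\min\{1,\,(k-1)q(t/k)+\rho(t/k)\}.
\]

\begin{Lemma}\label{profiles}
For $k\ge1$ the function $Q_k$ is Lipschitz and non-increasing, with $Q_k(0)=1$ and $0\le Q_{k-1}\le Q_k\le1$. Moreover,
\begin{gather}
\phi_k\le Q_k,\qquad Q_k'\ge\alpha(\phi_k-Q_k)\quad\text{a.e.},\label{super}\\
\int_0^TQ_k\le\frac{k^2M(T)}{\alpha},\qquad Q_k(t)\le k\Big[e^{-\alpha t/(2k)}+\frac1\alpha\,m\Big(\frac t{2k}\Big)\Big].\label{Qbounds}
\end{gather}
\end{Lemma}

\begin{proof}
Since $\rho$ is non-increasing with values in $[0,1]$, the formula for $q$ gives $\rho\le q\le1$. Hence $-\alpha\le q'\le0$. This proves the first sentence and the inequality $\phi_k\le Q_k$.

Where $Q_k(t)<1$, we have $Q_k'(t)=\alpha(\rho-q)(t/k)=\alpha(\phi_k-Q_k)(t)$. On the interval where $Q_k=1$, we have $Q_k'=0\ge\alpha(\phi_k-Q_k)$ almost everywhere. This proves \eqref{super}.

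Integrating the equation for $q$ gives $\int_0^Tq\le\alpha^{-1}+\int_0^T\rho\le M(T)/\alpha$. Splitting the integral that defines $q(t)$ at $t/2$ gives $q(t)\le e^{-\alpha t/2}+\rho(t/2)$. These two bounds imply \eqref{Qbounds}.
\end{proof}

The next lemma passes from one level of the hierarchy to the next. It requires no lower bound on $a_i$.

\begin{Lemma}\label{step}
Let $i\ge2$, $k\ge1$ and $\alpha,T>0$. Assume that $|w_j|\le\nu*Q_{k-1}$ on $[0,T]$ for all $j\in\LL(i)$. Then, for $0\le t\le T$,
\begin{equation}\label{bi}
|b_i(t)|\le\int_{[0,t]}\min\Big\{a_i(t),\ a_i(t)(k-1)\,q\Big(\frac{t-r}k\Big)+n_i\,m\Big(\frac{t-r}k\Big)\Big\}\,\nu(dr).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\bar Q$ be equal to $Q_{k-1}$ on $[0,\infty)$ and to $1$ on $(-\infty,0)$. For $j\in\LL(i)$ and $s\ge0$ we claim that
\begin{equation}\label{past}
|v_j(t-s)-v_1(t)|\le\int_{[0,t]}\bar Q(t-r-s)\,\nu(dr).
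\end{equation}
If $s>t$, the right-hand side is $F(t)$, and the claim follows from the definition of $V$. If $s\le t$, the right-hand side is $(\nu*Q_{k-1})(t-s)+\int_{t-s}^t|f|$. This is at least $|w_j(t-s)|+|v_1(t-s)-v_1(t)|$, which proves the claim.

Fix $r\in[0,t]$ and put $u=t-r$. We always have $\bar Q(u-s)\le1$. For $s\le u/k$ we also have
\[
\bar Q(u-s)\le Q_{k-1}(u-u/k)\le(k-1)q(u/k).
\]
Since $\psi\le1$, it follows that
\[
\sum_{j\in\LL(i)}\int\psi_{ij}(t-s)\bar Q(u-s)\,\mu(ds)\le\min\big\{a_i(t),\ a_i(t)(k-1)q(u/k)+n_im(u/k)\big\}.
\]
Inserting \eqref{past} in the definition of $b_i$ and exchanging the integrals, we obtain \eqref{bi}.
\end{proof}

\begin{Proposition}\label{velocity}
Let $k\ge0$ and $\alpha,T>0$. If $a_i\ge n_i\alpha$ on $[0,T]$ for all $i\in I_k\setminus\{1\}$, then $|w_i|\le\nu*Q_k$ on $[0,T]$ for all $i\in I_k$.
\end{Proposition}

\begin{proof}
We use induction on $k$. The statement is trivial for $i=1$, and so for $k=0$. Let $k\ge1$ and $i\in I_k\setminus\{1\}$. By the induction hypothesis, Lemma \ref{step} applies. Since $n_i\le a_i/\alpha$, it gives $|b_i|\le a_i\,(\nu*\phi_k)$.

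Put $W=\nu*Q_k$. By \eqref{conv} and \eqref{super}, and because $a_i\ge\alpha$ and $\phi_k-Q_k\le0$,
\[
W'\ge|f|+\alpha\,\big(\nu*(\phi_k-Q_k)\big)\ge|f|+a_i\,(\nu*\phi_k-W).
\]
Subtracting this from \eqref{basic}, we find $(|w_i|-W)'\le-a_i(|w_i|-W)$. As $|w_i(0)|\le V=W(0)$, the conclusion follows.
\end{proof}

All our lower bounds come from one family of solutions, in which the leader takes off from a group at rest. Let $g:[0,\infty)\to[0,\infty)$ be non-increasing, possibly zero, and set
\begin{equation}\label{defG}
G(t)=1+\int_0^tg,\qquad H(t)=G(t)+\int_0^tm(r)G(r)\,dr .
\end{equation}
Then $\max\{G,M\}\le H\le GM$, and $H=M$ if $g=0$. For a unit vector $\mathbf e$ and a number $A\ge1$, we choose $f=Ag\,\mathbf e$ and, for $s\le0$,
\begin{equation}\label{test}
x_1(s)=\tfrac12(1+As)_+^2\,\mathbf e,\qquad v_1(s)=A(1+As)_+\,\mathbf e,\qquad x_i(s)=v_i(s)=0\quad(i\ge2).
\end{equation}
These data satisfy $\dot x_i=v_i$ in the past as well.

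\begin{Proposition}\label{lower}
For a solution with this $f$ and the data \eqref{test}, we have $x_1-x_2=y\,\mathbf e$ and $v_1-v_2=w\,\mathbf e$, where $w=\dot y>0$ on $[0,\infty)$. Moreover:
\begin{enumerate}
\item[(a)] $w(t)\ge e^{-\mu_0}\,[g(t)+m(t+1)]$ for $t\ge1$;
\item[(b)] if $w(t)\to0$ and $H$ is unbounded, then
\[
\liminf_{t\to\infty}\frac{\Psi(y(t))}{H(t)}\ge\frac A{\mu_0(1+\mu_0)};
\]
\item[(c)] if $w(t)\to0$ for every $A\ge1$, then $H(t)=o(\Psi(t))$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Every HL-flock has $\LL(2)=\{1\}$. The component of $v_2$ orthogonal to $\mathbf e$ solves $\dot u=-a_2u$ with $u(0)=0$, so it vanishes. We may therefore regard $v_1$ and $v_2$ as scalars. Write $a=a_2$ and $\omega(t)=\psi(|y(t)|)$. Then
\[
\dot w+aw=Ag+\int\omega(t-s)\,[v_1(t)-v_1(t-s)]\,\mu(ds).
\]
The function $v_1$ is non-decreasing on $\R$ and equals $AG$ on $[0,\infty)$. On $(-\infty,-1]$ we have $v_1=0$ and $\omega=1$. Keeping only the values $s>t+1$ in the integral, we obtain
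\begin{equation}\label{wlow}
\dot w+aw\ge A\eta,\qquad w(0)=A,\qquad\text{where }\ \eta(t)=g(t)+m(t+1)G(t).
\end{equation}
Hence $w>0$ on $[0,\infty)$. Since $a\le\mu_0$, we also have $w(t)\ge e^{-\mu_0}\int_{t-1}^t\eta$ for $t\ge1$, which proves (a).

The function $y$ is nonnegative and non-decreasing on $\R$. So $\omega$ is non-increasing on $\R$, with values in $(0,1]$. Consequently $a-\mu_0\omega\ge0$, and
\begin{equation}\label{excess}
\int_0^T(a-\mu_0\omega)\,dt=\int\!\!\int_0^T[\omega(t-s)-\omega(t)]\,dt\,\mu(ds)\le\int\min\{s,T\}\,\mu(ds)\le M(T).
\end{equation}
Also, $\int_0^T\omega w\le\Psi(y(T))$.

To prove (b), note first that $\int_0^T[m(t)-m(t+1)]\,dt\le\mu_0$. Thus
\[
\int_0^Tm(t+1)G(t)\,dt\ge\int_0^TmG-\mu_0G(T).
\]
The left-hand side is nonnegative, so
\[
1+\int_0^T\eta\ \ge\ G(T)+\frac1{1+\mu_0}\Big(\int_0^TmG-\mu_0G(T)\Big)=\frac{H(T)}{1+\mu_0}.
\]
Let $\varepsilon>0$. By assumption $w\le\varepsilon$ for large times. Integrating \eqref{wlow} and using \eqref{excess}, we find a constant $C_\varepsilon$, independent of $T$, such that
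\[
\frac{A\,H(T)}{1+\mu_0}\le w(T)+\int_0^Taw\le C_\varepsilon+\mu_0\Psi(y(T))+\varepsilon M(T).
\]
Now divide by $H(T)\ge M(T)$, let $T\to\infty$, and then let $\varepsilon\to0$. This gives (b).

We turn to (c). Suppose first that $H$ is unbounded. Since $w\to0$, we have $y(t)\le t$ for large $t$. Then (b) gives $\limsup H/\Psi\le\mu_0(1+\mu_0)/A$, and $A$ is arbitrary.

If $H$ is bounded, then so is $M$, and we have to show that $\Psi(\infty)=\infty$. Suppose not. Put $\Lambda=M(\infty)+\mu_0\Psi(\infty)$ and take $A>e^\Lambda$. If $w\ge1$ on $[0,T]$, then $\int_0^T\omega\le\int_0^T\omega w\le\Psi(\infty)$, and \eqref{excess} gives $\int_0^Ta\le\Lambda$. By \eqref{wlow}, $w(T)\ge Ae^{-\Lambda}>1$. So $w$ never reaches the value $1$, which contradicts $w\to0$.
\end{proof}

\section{Convergence to consensus}\label{s3}

We begin with the estimate for the diameter. It holds for every locally integrable $f$, and needs no assumption on the tail of $\psi$ or on the moments of $\mu$.

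\begin{Proposition}\label{diameter}
Every solution of \eqref{system} satisfies
\begin{equation}\label{key}
\int_{D(0)}^{D(T)}\psi(r)\,dr\le\frac{4h^3}{\kappa}\,F(T)\,M(T),\qquad T\ge0.
\end{equation}
\end{Proposition}

\begin{proof}
Fix $T>0$ and put $E=F(T)M(T)/\kappa$. We construct numbers $D(0)=R_0\le R_1\le\dots\le R_h$ such that
\begin{gather}
|x_i(t)-x_j(t)|\le R_k\quad\text{for }i,j\in I_k,\ -\tau\le t\le T,\label{Rk}\\
\Psi(R_k)-\Psi(R_{k-1})\le2k(k+1)E\quad\text{for }k\ge1.\label{incr}
\end{gather}
This suffices, because $D(T)\le R_h$ and $\sum_{k=1}^h2k(k+1)\le4h^3$.

For $k=0$, \eqref{Rk} is trivial. Assume that $R_{k-1}$ has been constructed, and use the profiles with parameter
\[
\alpha=\kappa\,\psi(R_{k-1}).
\]
Put $W=\nu*Q_k$. By \eqref{Rk} at level $k-1$, we have $a_j\ge n_j\alpha$ on $[0,T]$ for $j\in I_{k-1}\setminus\{1\}$. Proposition \ref{velocity} then gives
\begin{equation}\label{leaders}
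|w_j|\le\nu*Q_{k-1}\le W\quad\text{on }[0,T],\qquad j\in I_{k-1}.
\end{equation}
Let $S=R_{k-1}+2\int_0^TW$. By \eqref{conv}, \eqref{Qbounds} and the monotonicity of $\psi$,
\begin{equation}\label{S}
\Psi(S)-\Psi(R_{k-1})\le2\psi(R_{k-1})\,F(T)\,\frac{k^2M(T)}\alpha=2k^2E.
\end{equation}

For $i\in I_k$ consider the excess over the profile,
\[
z_i=(|w_i|-W)_+,\qquad Z_i(t)=\int_0^tz_i .
\]
Clearly $z_1=0$. Let $i\ne1$, and write $m_k(t)=m(t/k)$. By \eqref{leaders}, Lemma \ref{step} applies to $i$ and gives
\[
|b_i|\le a_iW+n_i\,(\nu*m_k).
\]
Since $W'=|f|-\nu*|Q_k'|$, we deduce from \eqref{basic} that, almost everywhere on $[0,T]$,
\[
z_i'\le-a_iz_i+n_i\,(\nu*m_k)+\nu*|Q_k'|,\qquad z_i(0)=0.
\]
We integrate, using \eqref{conv} together with $\int_0^Tm_k\le k(M(T)-1)$ and $\int_0^T|Q_k'|\le1$. The result is
\begin{equation}\label{dissipation}
\int_0^Ta_iz_i\le n_i\,k\,F(T)M(T).
\end{equation}

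For $j\in\LL(i)$, \eqref{leaders} gives $|v_i-v_j|\le z_i+2W$ on $[0,T]$. Therefore $|x_i(s)-x_j(s)|\le S+Z_i(t)$ whenever $0\le t\le T$ and $-\tau\le s\le t$. It follows that
\[
a_i(t)\ge n_i\,\kappa\,\psi(S+Z_i(t)).
\]
Inserting this in \eqref{dissipation}, we obtain
\begin{equation}\label{Z}
\Psi(S+Z_i(T))-\Psi(S)\le kE .
\end{equation}

Define $R_k=S+2\max_{i\in I_k}Z_i(T)$. For $i,j\in I_k$ we have $|v_i-v_j|\le2W+z_i+z_j$, so \eqref{Rk} holds. As $\Psi$ is concave, \eqref{Z} gives $\Psi(R_k)-\Psi(S)\le2kE$. Together with \eqref{S}, this proves \eqref{incr}.
\end{proof}

\begin{Lemma}\label{sublinear}
Let $\Theta\ge1$ be a function such that $F(t)M(t)=O(\Theta(t))$ as $t\to\infty$, and put
\[
\ell(t)=D(t)+\frac{\Theta(t)}{\psi(D(t))}.
\]
Then $\Psi(\ell(t))=O(\Theta(t))$. If moreover $\Theta(t)=o(\Psi(t))$, then $\ell(t)=o(t)$.
\end{Lemma}

\begin{proof}
Since $\psi$ is non-increasing, $\Psi(\ell)\le\Psi(D)+\Theta$. This is $O(\Theta)$ by \eqref{key}. Now assume $\Theta=o(\Psi)$ and let $0<\varepsilon<1$. For large $t$ we have $\Psi(\ell(t))\le\varepsilon\Psi(t)$, and $\varepsilon\Psi(t)\le\Psi(\varepsilon t)$ by concavity. As $\Psi$ is strictly increasing, $\ell(t)\le\varepsilon t$.
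\end{proof}

\begin{Theorem}\label{main}
Let $f=0$, and fix any HL-flock with $N\ge2$ agents in $\R^d$, $d\ge1$.
\begin{enumerate}
\item[(i)] All solutions of \eqref{system} align if and only if $M(t)/\Psi(t)\to0$ as $t\to\infty$.
\item[(ii)] All solutions flock if and only if $\int_0^\infty\psi=\infty$ and $\int s\,\mu(ds)<\infty$.
\item[(iii)] All solutions flock exponentially if and only if $\int_0^\infty\psi=\infty$ and $\int e^{bs}\mu(ds)<\infty$ for some $b>0$.
\end{enumerate}
Moreover, whether or not these conditions hold, every solution satisfies
\begin{equation}\label{rate}
|v_i(t)-v_1(t)|\le hV\Big[e^{-\alpha t/(2h)}+\frac1\alpha\,m\Big(\frac t{2h}\Big)\Big],\qquad\alpha=\kappa\,\psi(D(t)),
\end{equation}
for all $i$ and all $t>0$.
\end{Theorem}

\begin{proof}
Here $F\equiv V$ and $\nu=V\delta_0$. Fix $t>0$ and take $\alpha=\kappa\psi(D(t))$. Then $a_i\ge n_i\alpha$ on $[0,t]$ for all $i\ge2$, so Proposition \ref{velocity} gives $|w_i(t)|\le VQ_h(t)$. The second bound in \eqref{Qbounds} yields \eqref{rate}. Since $Q_h$ is non-increasing, the first bound yields
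\begin{equation}\label{average}
|w_i(t)|\le\frac Vt\int_0^tQ_h\le\frac{h^2V}{\kappa}\,\frac{M(t)}{t\,\psi(D(t))}.
\end{equation}

\emph{Sufficiency.} If $M=o(\Psi)$, then Lemma \ref{sublinear} with $\Theta=M$ shows that the right-hand side of \eqref{average} tends to zero. This is the claim in (i).

Under the conditions in (ii), $M$ is bounded and $\Psi$ is unbounded. So the solution aligns by (i), and $D$ is bounded by \eqref{key}.

The conditions in (iii) imply those in (ii), so $\alpha$ stays bounded away from zero. They also give $m(t)=O(e^{-bt})$. Hence the right-hand side of \eqref{rate} decays exponentially.

\emph{Necessity.} We use the solutions of Proposition \ref{lower} with $g=0$, for which $H=M$. If all solutions align, part (c) gives $M=o(\Psi)$. Since $M\ge1$, this forces $\Psi(\infty)=\infty$.

If all solutions flock, then in addition $y$ is bounded, so that $w\in L^1(0,\infty)$. By part (a), $m$ is integrable, which means that $\mu$ has finite mean.

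Finally, if $w(t)=O(e^{-Bt})$ for some $B>0$, part (a) gives $m(t)=O(e^{-Bt})$. Then $\int e^{bs}\mu(ds)<\infty$ for $0<b<B$.
\end{proof}

For power laws the estimates give the optimal rates. We write $u_1\asymp u_2$ if the ratio $u_1/u_2$ lies between two positive constants.

\begin{Corollary}\label{power}
Let $f=0$, let $\psi$ be given by \eqref{standard}, and assume $m(t)\asymp(1+t)^{-\gamma}$ with $\gamma>0$.
\begin{enumerate}
\item[(i)] All solutions align if and only if $\beta\le1/2$ and $\gamma>2\beta$.
\item[(ii)] All solutions flock if and only if $\beta\le1/2$ and $\gamma>1$. In this case $|v_i(t)-v_1(t)|=O(t^{-\gamma})$.
\item[(iii)] If $2\beta<\gamma<1$ and $\theta=(1-\gamma)/(1-2\beta)$, then $D(t)=O(t^\theta)$ and $|v_i(t)-v_1(t)|=O(t^{\theta-1})$.
\end{enumerate}
For every HL-flock there are solutions for which none of the $O$'s in (ii) and (iii) can be replaced by $o$.
\end{Corollary}

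\begin{proof}
As $t\to\infty$, the function $M$ has order $t^{1-\gamma}$, $\log t$ or $1$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. The same holds for $\Psi$ with $2\beta$ in place of $\gamma$. Thus (i) and (ii) follow from Theorem \ref{main}. The rate in (ii) is optimal by Proposition \ref{lower}(a).

In case (iii), Lemma \ref{sublinear} with $\Theta=M$ gives $D+M/\psi(D)=O(t^\theta)$. The velocity bound then follows from \eqref{average}. The solutions of Proposition \ref{lower} with $g=0$ align by (i). So part (b) of that proposition gives $y(t)\ge ct^\theta$ for large $t$, with $c>0$. This also rules out $w(t)=o(t^{\theta-1})$.
\end{proof}

\begin{Remark}
The estimates also give a conditional result for integrable potentials. Let $f=0$ and $M(\infty)<\infty$. By \eqref{key} and \eqref{average}, a solution flocks whenever
\[
4h^3\,V\,M(\infty)<\kappa\int_{D(0)}^\infty\psi(r)\,dr .
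\]
The number of agents does not appear in this condition. Without delay, the condition in \cite[Theorem 3.7]{Cotil} has a better power of $h$, but it has the smaller quantity $\sup_r(r-D(0))\psi(r)$ in place of the integral.
\end{Remark}

When $\Psi(\infty)=\infty$ and the mean delay is infinite, the failure of flocking is caused by the remote past of the data. The next result makes this precise. It also shows that the main theorem of \cite{PRV2} holds without monotonicity of $\psi$, and it identifies admissible exponents.

\begin{Proposition}\label{nonmonotone}
Let $f=0$. Let $\psi:[0,\infty)\to(0,1]$ be continuous, not necessarily monotone, with $\int_0^\infty\psi=\infty$. Every solution whose data satisfy
\begin{equation}\label{history}
\int_0^\infty m(r)\,|v_j(-r)-v_1(0)|\,dr<\infty,\qquad1\le j\le N,
\end{equation}
flocks, and the limits $\lambda_i=\lim_{t\to\infty}a_i(t)>0$ exist for $i\ge2$. If in addition $0<B<\min_{i\ge2}\lambda_i$ and $\int e^{Bs}\mu(ds)<\infty$, then $|v_i(t)-v_1(t)|=O(e^{-Bt})$ for all $i$.
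\end{Proposition}

Condition \eqref{history} holds for all data when $\mu$ has finite mean.

\begin{proof}
We show by induction on $i$ that $w_i$ and $\dot w_i$ belong to $L^1(0,\infty)$. This implies flocking. The claim is trivial for $i=1$. Assume it for all $j<i$. By Fubini's theorem,
\[
\int_0^\infty|b_i|\le\sum_{j\in\LL(i)}\Big(\mu_0\int_0^\infty|w_j|+\int_0^\infty m(r)|v_j(-r)-v_1(0)|\,dr\Big)<\infty .
\]
Then \eqref{basic} gives $a_i|w_i|\in L^1$, and hence $\dot w_i\in L^1$.

Fix $j\in\LL(i)$. For $0\le s\le\tau$ we have $|w_i(t)|\le|w_i(t+s)|+\int_t^{t+\tau}|\dot w_i|$. Multiply by $\psi_{ij}(t)$, and integrate over $t>0$ and, with respect to $\mu$, over $s\in[0,\tau]$. This gives
\[
\kappa\int_0^\infty\psi_{ij}|w_i|\le\int_0^\infty a_i|w_i|+\kappa\tau\int_0^\infty|\dot w_i|<\infty .
\]
Since $\frac d{dt}\Psi(|x_i-x_j|)\le\psi_{ij}|w_i|+|w_j|$ and $\Psi(\infty)=\infty$, the distance $|x_i-x_j|$ is bounded on $[-\tau,\infty)$. So $a_i$ is bounded below by a positive constant, and $w_i\in L^1$. This completes the induction.

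The relative positions therefore converge. By dominated convergence, $a_i(t)$ tends to $\lambda_i=\mu_0\sum_{j\in\LL(i)}\lim_{t\to\infty}\psi_{ij}(t)>0$.

For the last assertion, suppose that $|v_j(t)-v_1(0)|\le Ce^{-Bt}$ for all $t\in\R$ and all $j<i$. This holds for $j=1$, because the data are bounded. Then $|b_i(t)|\le n_iCe^{-Bt}\int e^{Bs}\mu(ds)$. As $\lambda_i>B$, \eqref{basic} and Gronwall's inequality give a bound of the same form for $v_i$. We conclude by induction.
\end{proof}

\section{The case of a free-will leader}\label{s4}

We return to the standing assumptions and allow the ultimate leader to accelerate. Let $g:[0,\infty)\to[0,\infty)$ be non-increasing, and let $G$ and $H$ be as in \eqref{defG}. We denote by $\mathcal F_g$ the class of measurable accelerations $f$ such that $|f|\le Cg$ for some constant $C$. We say that a property holds \emph{throughout $\mathcal F_g$} if it holds for every $f\in\mathcal F_g$ and every solution of \eqref{system}.

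\begin{Theorem}\label{free}
Fix any HL-flock with $N\ge2$ agents in $\R^d$, $d\ge1$.
\begin{enumerate}
\item[(i)] Let $f\in L^1(0,\infty)$. If $M=o(\Psi)$, all solutions align. If $\Psi(\infty)=\infty$ and $M(\infty)<\infty$, all solutions flock.
\item[(ii)] Flocking holds throughout $\mathcal F_g$ if and only if $\Psi(\infty)=\infty$, $M(\infty)<\infty$ and $g\in L^1(0,\infty)$.
\item[(iii)] Alignment holds throughout $\mathcal F_g$ if $GM=o(\Psi)$, and only if $H=o(\Psi)$. In particular, when $\mu$ has finite mean, it holds if and only if $G=o(\Psi)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Fix $t>0$ and take $\alpha=\kappa\psi(D(t))$. Proposition \ref{velocity} gives $|w_i(t)|\le(\nu*Q_h)(t)$. We split this convolution at $r=t/2$ and use $Q_h(t/2)\le\frac2t\int_0^tQ_h$ together with \eqref{Qbounds}. This gives
\begin{equation}\label{split}
|w_i(t)|\le\frac{2h^2}{\kappa}\,\frac{F(t)M(t)}{t\,\psi(D(t))}+\int_{t/2}^tQ_h(t-r)|f(r)|\,dr .
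\end{equation}

(i) Here $F$ is bounded. If $M=o(\Psi)$, the first term in \eqref{split} tends to zero by Lemma \ref{sublinear} with $\Theta=M$. The second term is at most $\int_{t/2}^\infty|f|$, so the solution aligns. If $M$ is bounded and $\Psi$ is unbounded, then $M=o(\Psi)$, and $D$ is bounded by \eqref{key}.

(iii) Let $|f|\le Cg$. Then $F\le(V+C)G$. On $[t/2,t]$ we have $|f|\le Cg(t/2)\le2CG(t)/t$. By \eqref{Qbounds}, both terms in \eqref{split} are
\[
O\Big(\frac{G(t)M(t)}{t\,\psi(D(t))}\Big).
\]
If $GM=o(\Psi)$, this tends to zero by Lemma \ref{sublinear} with $\Theta=GM$. The necessity of $H=o(\Psi)$ is Proposition \ref{lower}(c). When $M$ is bounded, $G\le H\le GM\le M(\infty)G$, so both conditions reduce to $G=o(\Psi)$.

(ii) Sufficiency follows from (i). Conversely, suppose that flocking holds throughout $\mathcal F_g$. By (iii), $H=o(\Psi)$, and so $\Psi(\infty)=\infty$. In Proposition \ref{lower} the function $y$ is bounded, so $w\in L^1(0,\infty)$. Part (a) of that proposition shows that $g$ and $m$ are integrable.
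\end{proof}

For power laws, the two conditions in (iii) lead to the same threshold.

\begin{Corollary}\label{powerfree}
Let $\psi$ be given by \eqref{standard}, and let $g(t)=(1+t)^{-p}$ with $p>0$. Assume that $m(t)\asymp(1+t)^{-\gamma}$ with $\gamma>0$, or that $\mu$ has bounded support, in which case we put $\gamma=\infty$. Then flocking holds throughout $\mathcal F_g$ if and only if
\begin{equation}\label{c1}
\beta\le1/2,\qquad\gamma>1,\qquad p>1 .
\end{equation}
Alignment holds throughout $\mathcal F_g$ if and only if either \eqref{c1} holds or
\begin{equation}\label{c2}
(1-\gamma)_++(1-p)_+<1-2\beta .
\end{equation}
\end{Corollary}

\begin{proof}
The first statement is Theorem \ref{free}(ii). For the second we use Theorem \ref{free}(iii).

If $\beta>1/2$, then $\Psi$ is bounded and $H=o(\Psi)$ fails. If $\beta=1/2$, then $\Psi$ has order $\log t$. Since $H\ge\max\{G,M\}$, the condition $H=o(\Psi)$ forces $\gamma>1$ and $p>1$, which is \eqref{c1}.

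Let $\beta<1/2$, so that $\Psi$ has order $t^{1-2\beta}$ and \eqref{c1} implies \eqref{c2}. Denote the left-hand side of \eqref{c2} by $\sigma$. We have $GM=O(t^\sigma\log^2t)$, so \eqref{c2} is sufficient. On the other hand, $H(t)\ge ct^\sigma$ for large $t$, with $c>0$. This follows from $H\ge G$ if $\gamma\ge1$, and from $H(t)\ge\frac t2\,m(t)\,G(t/2)$ if $\gamma<1$. Hence \eqref{c2} is also necessary.
\end{proof}

\begin{Remark}
For bounded delays, a power-law bound $|f(t)|=O((1+t)^{-p})$ guarantees \eqref{oldf} only when $p>N-1$. For the potential \eqref{standard} with $\beta\le1/2$, Corollary \ref{powerfree} replaces this by $p>1$ for flocking and by $p>2\beta$ for alignment. Neither threshold can be lowered, for any hierarchy.

One case remains open. The sufficient and the necessary condition in Theorem \ref{free}(iii) are equivalent if $G$ or $M$ is bounded, and in the setting of Corollary \ref{powerfree}. When both $G$ and $M$ are unbounded they may differ, and we do not know the exact alignment criterion in that generality.
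\end{Remark}

\begin{thebibliography}{99}

\bibitem{CP}
Y.-P.~Choi and C.~Pignotti.
Emergent behavior of Cucker--Smale model with normalized weights and distributed time delays.
\emph{Netw. Heterog. Media}, 14:789--804, 2019.

\bibitem{CCP1}
C.~Cicolani, E.~Continelli and C.~Pignotti.
First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures.
\emph{J. Dynam. Differential Equations}, 2025, doi:10.1007/s10884-025-10452-4.

\bibitem{CCP2}
C.~Cicolani, E.~Continelli and C.~Pignotti.
Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs.
arXiv:2608.27263, 2026.

\bibitem{Cotil}
A.~Cotil.
Flocking of the Cucker--Smale and Motsch--Tadmor models on general weighted digraphs via a probabilistic method.
arXiv:2202.04899, 2022.

\bibitem{CD}
F.~Cucker and J.-G.~Dong.
On the critical exponent for flocks under hierarchical leadership.
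\emph{Math. Models Methods Appl. Sci.}, 19:1391--1404, 2009.

\bibitem{CS1}
F.~Cucker and S.~Smale.
Emergent behavior in flocks.
\emph{IEEE Trans. Automat. Control}, 52:852--862, 2007.

\bibitem{CS2}
F.~Cucker and S.~Smale.
On the mathematics of emergence.
\emph{Jpn. J. Math.}, 2:197--227, 2007.

\bibitem{DHK}
J.-G.~Dong, S.-Y.~Ha and D.~Kim.
Interplay of time-delay and velocity alignment in the Cucker--Smale model on a general digraph.
arXiv:1812.00857, 2018.

\bibitem{HL}
S.-Y.~Ha and J.-G.~Liu.
A simple proof of the Cucker--Smale flocking dynamics and mean-field limit.
\emph{Commun. Math. Sci.}, 7:297--325, 2009.

\bibitem{HM}
J.~Haskovec and I.~Markou.
Exponential asymptotic flocking in the Cucker--Smale model with distributed reaction delays.
arXiv:2005.04657, 2020.

\bibitem{LX}
Z.~Li and X.~Xue.
Cucker--Smale flocking under rooted leadership with free-will agents.
\emph{Physica A}, 410:205--217, 2014.

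\bibitem{PRV1}
C.~Pignotti and I.~Reche Vallejo.
Flocking estimates for the Cucker--Smale model with time lag and hierarchical leadership.
\emph{J. Math. Anal. Appl.}, 464:1313--1332, 2018.

\bibitem{PRV2}
C.~Pignotti and I.~Reche Vallejo.
Asymptotic analysis of a Cucker--Smale system with leadership and distributed delay.
In \emph{Trends in Control Theory and Partial Differential Equations}, Springer INdAM Series 32, pages 233--253, 2019. arXiv:1807.03172.

\bibitem{PW}
C.~Pignotti and Y.-Q.~Wang.
Exponential consensus and flocking in multi-agent systems with infinite fading memory.
arXiv:2609.02454, 2026.

\bibitem{RC}
M.~Rodriguez Cartabia.
The Cucker--Smale model with time delay.
arXiv:2008.09530, 2020.

\bibitem{Shen}
J.~Shen.
Cucker--Smale flocking under hierarchical leadership.
\emph{SIAM J. Appl. Math.}, 68:694--719, 2007/08.

\end{thebibliography}
\end{document}
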